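# Sharp Convergence Exponents for Invariant Clusters Synthesized by Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Xue, Zhan, Zhi and Yang underapproximate the valid parameters of an invariant template by a hierarchy of semidefinite programs. Under Archimedean and non-degeneracy assumptions, they show that the measure of the missed parameters tends to zero as the relaxation degree $d$ grows. Under the same assumptions, we determine the worst-case exponent of this convergence.

Say that an instance has *margin order* $k$ if the parameters satisfying an invariant condition with slack below $t$ have measure $O(t^{1/k})$. For every integer $k\ge1$, we construct a one-variable loop of margin order $k$ whose optimal relaxations miss measure asymptotic to $c_kd^{-2/(k+2)}$. Conversely, every instance of margin order $k$ attains this rate up to a polylogarithmic factor, on average over the degrees between $d$ and $2d$. For a box of parameters, sufficiently fine partitioning raises the worst-case exponent to $2/k$. No partition, basis or objective function raises it further.

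## 1 Introduction

A Floyd–Hoare proof of a loop rests on an inductive invariant, and a small change in the specification may call for a different one. It is therefore useful to compute many invariants at once. Given a template $I(a,x)$, Wang, Xue, Zhan, Zhi and Yang [1] compute sets $R^{(d)}$ of parameters $a$ for which $I(a,x)\le0$ is an invariant. These *invariant clusters* come from Lasserre's semidefinite programming (SDP) hierarchy for sets defined with quantifiers [2, 3]. The convergence theorems of [1, 2] state that, in non-degenerate cases,

$$\operatorname{loss}(d)=\mu(R_I\setminus R^{(d)})\longrightarrow0,$$

where $R_I$ is the set of all valid parameters and $\mu$ is Lebesgue measure. They give no rate.

The rate analyses that we know of concern optimal *values*. Korda and Henrion [4] and Schlosser, Tacchi and Lazarev [5] treat hierarchies with integral objectives. For polynomial optimization, Stengle [8] proved a lower bound of order $d^{-2}$. The sharp worst-case rate $\log^4d/d^2$ was recently obtained by Zhao and Gan [6] and by Taveira Blomenhofer et al. [7].

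The loss, however, depends on *where* the optimal polynomial makes its error. The function it approximates can jump, and a jump costs order $1/d$ in the integral objective [10]. Even from an objective error of $O(1/d)$, Markov's inequality gives only a loss of $O(d^{-1/(k+1)})$ at margin order $k$. We show that the true exponent is larger.

Our contributions, all under the assumptions of [1], are the following.

1. For every integer $k\ge1$, we solve the hierarchy exactly, at all large degrees, for a loop of margin order $k$. Its loss is $(c_k+o(1))d^{-2/(k+2)}$ with an explicit constant (Theorem 2).
2. For every instance of margin order $k$, the mean loss over $D\le d<2D$ is $O((\log^2D/D)^{2/(k+2)})$ (Theorem 4). The exponent does not depend on the dimensions, and no constraint qualification is needed. The main step shows that the errors of optimal polynomials concentrate, on average, near a fixed hypersurface.
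3. With partitioning, the worst-case exponent at integer margin order $k$ is $2/k$ (Theorems 5 and 6). The lower bound holds for all partitions, and the upper bound holds for sufficiently fine grids on a box.

Section 2 explains the exponent on an example, and Section 3 fixes the setting. Sections 4 and 5 prove the lower and upper bounds. Section 6 treats partitioning, and Section 7 concludes.

## 2 Overview

### 2.1 An Example

For an integer $k\ge1$, let

$$\varphi(x)=\frac{x^k}{k}-\frac{x^{2k-1}}{4k-2},\qquad f(x)=x-\varphi(x).$$

Consider Code 1 with the template $I(a,x)=x-a$, where $a\in[-1,1]$.

```
// Precondition: x <= 0
while (*) {
    if (x >= 0) { x = f(x); continue; }
    break;
}
// Postcondition: x <= 10
```
*Code 1. For $k=1$, the assignment is `x = x/2`.*

The valid set is $[0,1]$. For $a\ge0$, the inductive condition holds with slack $\varphi(a)$, which is of order $a^k$. For $a<0$ it holds vacuously, and the method of [1] assigns it the slack $10$. So the slack jumps at $a=0$.

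### 2.2 Where the Exponent Comes From

We will find that the optimal polynomial oscillates near the jump, with amplitude about $5/(da)^2$ at distance $a$. It rejects a valid parameter when the oscillation exceeds the slack. Balancing $(da)^{-2}$ against $a^k$ gives $a\approx d^{-2/(k+2)}$.

For a general program we cannot compute the optimum. Instead, we replace it away from the singularities by a known good polynomial, at a small cost in degree. If the optimum were inaccurate there, this replacement would lower the optimal value substantially. That can happen for only a few degrees.

## 3 Preliminaries

### 3.1 Invariants and Invariant Clusters

We use the model of [1]. A loop has finitely many branches with polynomial guards $c_i(x)\le0$ and polynomial updates $f_i$. States, including initial states, range over a nonempty set $C_x\subset\mathbb R^n$. Parameters range over a set $C_a\subset\mathbb R^m$ of positive measure. Both sets are described by polynomial inequalities that generate Archimedean quadratic modules.

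Each invariant condition on $a$ has the form "$l_i(a,x)\le0$ whenever $(a,x)\in S_i$", with $S_i\subseteq C_a\times C_x$.

| Condition | Constraints defining $S_i$ | $l_i$ |
|---|---|---|
| initiation ($i=0$) | $\mathit{Pre}\le0$ | $I(a,x)$ |
| branch $i$ | $c_i\le0,\ I\le0$ | $I(a,f_i(x))$ |
| exit (last $i$) | all $c_j\ge0,\ I\le0$ | $\mathit{Post}(x)$ |

Fix $M>0$ and put

$$J_i(a)=\max\bigl(-M,\ \sup\{l_i(a,x):(a,x)\in S_i\}\bigr).$$

This is a bounded semialgebraic function on $\mathbb R^m$, equal to $-M$ outside $C_a$. The valid set is $R_I=\{a\in C_a:J_i(a)\le0\text{ for all }i\}$.

**Definition 1 (Margin Order).** An instance has margin order $k>0$ if there is a constant $C$ such that

$$\mu\{a\in C_a:-t<J_i(a)\le0\}\le Ct^{1/k}\qquad\text{for all }i\text{ and }0<t\le1.$$

The non-degeneracy assumption of [1] is that each set $\{J_i=0\}$ is null. It is equivalent to having some margin order (Remark 2).

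Throughout, $C$ denotes a positive constant that may depend on the instance and may change from line to line.

### 3.2 Sum-of-squares Relaxations

Fix a condition and omit its index. Write all the constraints of $S$ as $g_r\ge0$. Let $Q_d$ be the cone of polynomials $\sigma_0+\sum_r\sigma_rg_r$, where each $\sigma_r$ is a sum of squares (SOS) of degree at most $2d$. Define $Q'_d\subseteq Q_d$ in the same way, using only the constraints of $C_a\times C_x$.

Call $p\in\mathbb R[a]$ *$d$-feasible* if

$$\deg p\le2d,\qquad p-l\in Q_d,\qquad p+M\in Q'_d. \tag{1}$$

Such a $p$ satisfies $p\ge J$ on $C_a$. The degree-$d$ relaxation minimizes the mean of $p$ over $C_a$ subject to (1). A *solution* is a $d$-feasible polynomial whose mean is within $d^{-2}$ of the infimum. This includes every optimal solution. Given solutions $p_{d,i}$, the cluster is

$$R^{(d)}=\{a\in C_a:p_{d,i}(a)\le0\text{ for all }i\}.$$

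**Remark 1.** The second identity displayed in [1] has $p-M$ and retains the constraints of $S$. We use the form that agrees with the definition of $J$ there, which requires $p\ge-M$ on all of $C_a$.

Our upper bounds use the following result.

**Theorem 1 (Zhao and Gan [6, Theorem 1.1]).** *Fix generators of an Archimedean quadratic module defining a nonempty set $S$, and fix a degree bound. There are a cube containing $S$ and a constant $C$ with the following property. If $F$ obeys the degree bound, $|F|\le1$ on the cube, and $F\ge\varepsilon>0$ on $S$, then $F$ has a representation in the module of degree at most $C\varepsilon^{-1/2}\log^2(2/\varepsilon)$.*

Hence, for all large $d$, uniformly over $F$ of bounded degree,

$$F\ge0\text{ on }S\quad\Longrightarrow\quad F+C\|F\|\frac{\log^4d}{d^2}\in Q_d, \tag{2}$$

where $\|F\|$ is the largest absolute value of a coefficient. This also holds if $S$ is empty, since then $-1$ lies in the module and $4F=(F+1)^2-(F-1)^2$. It applies equally to $Q'_d$.

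## 4 A Lower Bound for the Hierarchy

In Code 1, take $C_a=[-1,1]$ and $C_x=[-100,100]$, each described by two linear inequalities. Redundant constraints may be added. Take $M=10$, as in [1].

**Theorem 2 (Exact Loss).** *For every integer $k\ge1$, Code 1 has margin order $k$. For all large $d$, its relaxations have unique optimal solutions, and these give*

$$\operatorname{loss}(d)=(c_k+o(1))\,d^{-2/(k+2)},\qquad c_k=\frac{(5\max(2,k))^{1/(k+2)}}{\pi}\int_0^\pi(\sin\theta)^{2/(k+2)}\,d\theta.$$

Thus the assignment `x = x/2` already has loss about $1.54\,d^{-2/3}$. Letting $k$ grow shows that no positive exponent holds for all non-degenerate instances.

### 4.1 Reduction to One-sided Approximation

Since $f'(x)=\frac12+\frac12(1-x^{k-1})^2$, the map $f$ is increasing. On $[0,1]$ we have $a^k/(2k)\le\varphi(a)\le a^k$. Consequently, on $C_a$,

$$J_0=-a,\qquad J_1=\begin{cases}-M,&a<0,\\-\varphi(a),&a\ge0,\end{cases}\qquad J_2=-M.$$

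So $R_I=[0,1]$, and the instance has margin order $k$.

We have $J_0-l_0=J_2-l_2=-x$, which is a constraint of both $S_0$ and $S_2$. Also $J_0+M=9+(1-a)$. Thus $J_0$ and $J_2$ are feasible, and they are the unique optima for their conditions. Only the branch condition remains.

**Lemma 1.** *For $d\ge k$, every polynomial $p$ of degree at most $2d$ with $p\ge J_1$ on $[-1,1]$ is $d$-feasible.*

*Proof.* By the Markov–Lukács theorem,

$$p+M=s_0+(1-a^2)s_1,\qquad p+\varphi=s_2+a(1-a)s_3.$$

Here $s_0,s_2$ are SOS of degree at most $2d$, and $s_1,s_3$ are SOS of degree at most $2d-2$. The identities

$$1-a^2=\tfrac12(1+a)^2(1-a)+\tfrac12(1-a)^2(1+a), \tag{3}$$

$$a(1-a)=(1-a)^2x+(1-a)^2(a-x)+a^2(1-a)$$

give $p+M\in Q'_d$ and $p+\varphi\in Q_d$. Finally,

$$p(a)-l_1(a,x)=p(a)+\varphi(a)+(a-x)\int_0^1f'(x+t(a-x))\,dt,$$

and the integral is SOS of degree $2k-2$. ∎

### 4.2 The Optimal Polynomial

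We use the classical link between one-sided approximation and quadrature, which goes back to Markov and Stieltjes (see [9]). The oscillating tail found below is analogous to that of Beurling's majorant of the sign function [11].

Let $L$ be the Legendre polynomial of degree $d+1$. Put

$$w(a)=\begin{cases}L(a)/L'(0),&d\text{ even},\\ \sqrt{1-a^2}\,L'(a)/L''(0),&d\text{ odd},\end{cases}\qquad W(a)=\frac{w(a)^2}{a^2},\qquad\omega(a)=aW(a).$$

Then $W(a)=\prod_{j=1}^d(1-a^2/\xi_j^2)$ with $0<\xi_j\le1$. It is nonnegative on $[-1,1]$, and its zeros in $(-1,1)$ are double. The zeros of $\omega$ are the nodes of the Gauss rule if $d$ is even, and of the Gauss–Lobatto rule if $d$ is odd. Both rules have positive weights and are exact up to degree $2d+1$.

With $\nu=d+3/2$, we have the standard estimates

$$w(\sin\theta)\sqrt{\cos\theta}=\frac{\sin\nu\theta}{\nu}+O(d^{-2})\quad(0\le\theta\le\pi/6),\qquad w^2\le C/d\quad\text{on }[-1,1]. \tag{4}$$

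Indeed, the first left-hand side solves $Y''+(\nu^2+c/\cos^2\theta)Y=0$ with $Y(0)=0$ and $Y'(0)=1$, where $c$ is $1/4$ or $-3/4$ [12, §4.24]. Variation of constants gives the first estimate. The second follows from $|L|\le1$ and $\sqrt{1-a^2}\,|L'|\le d+1$, together with $|L'(0)|\asymp d^{1/2}$ for even $d$ and $|L''(0)|\asymp d^{3/2}$ for odd $d$. The first estimate also shows that $\xi:=\min_j\xi_j=O(1/d)$.

**Lemma 2.** *For large $d$, the branch relaxation has a unique optimum $p$. For $0<|a|\le1$, it satisfies $p(a)-J_1(a)=W(a)B(a)$, where*

$$\Bigl|B(a)-\frac M2\Bigr|\le\frac{\xi}{|a|+\xi}\Bigl(\frac M2+C|a|\Bigr)<\frac M2. \tag{5}$$

*Proof.* Let $G=M-\varphi$. Define $p$ by requiring that $(p+M)/\omega$ be the sum of the principal parts of $G/\omega$ at the nonnegative zeros of $\omega$. Then $p$ is a polynomial of degree at most $2d$. It agrees with $J_1$ at every node, and so does its derivative at the double zeros of $\omega$.

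Suppose $a\in[-1,1]$ is not a node, and let

$$\Phi(z)=\frac{G(z)}{\omega(z)(z-a)}.$$

The residues of $\Phi$ in $\operatorname{Re}z\ge0$ sum to $(J_1(a)-p(a))/\omega(a)$. Its only pole on the imaginary axis is a simple pole at $0$, with residue $-M/a$. For $d\ge k$ we have $\Phi(z)=O(|z|^{-3})$. The residue theorem therefore gives

$$\frac{J_1(a)-p(a)}{\omega(a)}=-\frac M{2a}-\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb R}\Phi(iy)\,dy.$$

Taking real parts yields $p-J_1=WB$, where

$$B(a)=\frac M2-\frac a{2\pi}\int_{\mathbb R}\frac{M-\psi(a,y)}{W(iy)(a^2+y^2)}\,dy,\qquad\psi=\operatorname{Re}\varphi(iy)+\frac ay\operatorname{Im}\varphi(iy).$$

This identity extends to the nonzero nodes by continuity.

Since $\varphi(0)=0$ and $\deg\varphi=2k-1$, we have $|\psi|\le C(y^2+|a|)(1+y^2)^{k-1}$. The product formula for $W$ gives $W(iy)\ge(1+y^2/\xi^2)(1+y^2)^{k-1}$. Moreover,

$$\int_{\mathbb R}\frac{|a|\,dy}{(a^2+y^2)(1+y^2/\xi^2)}=\frac{\pi\xi}{|a|+\xi}.$$

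So the term $M$ in the integral contributes at most $\frac M2\frac{\xi}{|a|+\xi}$ to $|B-M/2|$. The term $\psi$ contributes at most

$$C\Bigl(|a|\xi+\frac{|a|\xi}{|a|+\xi}\Bigr)\le\frac{3C|a|\xi}{|a|+\xi}.$$

This proves the first inequality in (5). The second holds once $C\xi<M/2$.

Hence $B>0$ and $p\ge J_1$, so $p$ is feasible by Lemma 1. Any feasible $\hat p$ satisfies $\hat p\ge J_1=p$ at the nodes, so quadrature gives $\int\hat p\ge\int p$. If equality holds, then $\hat p-J_1$ vanishes at all nodes. Being nonnegative, it also has zero derivative at the nonzero interior nodes. Thus $\omega$ divides $\hat p-p$. Since $\deg\omega=2d+1$, we get $\hat p=p$. ∎

### 4.3 Measuring the Missed Set

*Proof of Theorem 2.* A parameter $a\in(0,1]$ is missed exactly when $W(a)B(a)>\varphi(a)$. As $a\to0$, we have $\varphi(a)\sim\beta a^k$ with $\beta=1/\max(2,k)$. Put

$$r=\Bigl(\frac{M}{2\beta d^2}\Bigr)^{1/(k+2)},$$

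so that $r\to0$ and $dr\to\infty$.

By (4) and (5), $WB\le C/d$ on $[1/2,1]$ and $WB\le C/(da)^2$ on $(0,1/2]$. For large $d$, all missed parameters therefore lie in $[0,C_0r]$, for some constant $C_0\ge2$.

Fix $\varepsilon>0$ and write $a=rs$ with $\varepsilon\le s\le C_0$. Then $\xi/a\to0$. By (4) and (5), uniformly in $s$,

$$\frac{W(a)B(a)}{\varphi(a)}=\frac{\sin^2\Theta(s)+o(1)}{s^{k+2}},\qquad\Theta(s)=\nu\arcsin(rs).$$

We have $\Theta'(s)=(1+o(1))\nu r$ uniformly, and $\nu r\to\infty$. Hence the image of Lebesgue measure under $s\mapsto(s,\Theta(s)\bmod\pi)$ converges weakly to $ds\,d\theta/\pi$. The curve $s^{k+2}=\sin^2\theta$ is null for this measure. Letting $d\to\infty$ and then $\varepsilon\to0$ gives

$$\frac{\operatorname{loss}(d)}r\longrightarrow\frac1\pi\int_0^\pi(\sin\theta)^{2/(k+2)}\,d\theta.\qquad∎$$

## 5 A Matching Upper Bound

We return to an arbitrary instance and fix one condition. Let $p_d$ be any solutions of its relaxations. For a large integer $D$, put $\rho=\log^2D/D$.

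**Theorem 3 (Distribution of the Error).** *For all large $D$ and all $0<t\le1$,*

$$\frac1D\sum_{d=D}^{2D-1}\mu\{a\in C_a:p_d(a)-J(a)>t\}\le\frac{C\rho}{\sqrt t}.$$

A bound of $C\rho$ on $\int(p_d-J)$ alone would give $C\rho/t$. The square root is what improves the exponent.

Rescale the variables so that $1-z_j^2\in Q'_C$ for every coordinate $z_j$ of $(a,x)$. Put $U=[-1,1]^m\supseteq C_a$ and $\Omega=[-2,2]^m$.

### 5.1 The Singular Set

The derivative estimate in the next lemma is of a known type (see Kurdyka and Pawłucki [13]).

**Lemma 3.** *There is a nonzero polynomial $P$ with nonempty real zero set $Z$ such that $J$ is $C^3$ outside $Z$ and, with $\delta=\operatorname{dist}(\cdot,Z)$,*

$$|J(a)-J(b)-\nabla J(b)\cdot(a-b)|\le C_1\frac{|a-b|^2}{\delta(b)^2},\qquad|\nabla J(b)|\le\frac{C_1}{\delta(b)}$$

*for all $a\in\mathbb R^m$ and $b\notin Z$.*

*Proof.* A semialgebraic function is $C^3$ outside a closed, nowhere dense semialgebraic set, and its derivatives are semialgebraic [14]. Let $v$ range over the unit vectors in the directions $e_i+e_j$, $i\le j$. Enlarge the exceptional set by the boundaries of the sets on which $\partial_v^2J$ or $\partial_v^3J$ has a given sign. It is still nowhere dense and semialgebraic, so it lies in the zero set of a nonzero polynomial $P$. Multiplying $P$ by $a_1$ makes $Z$ nonempty.

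On $|s|<\delta(b)$, the function $\phi(s)=J(b+sv)$ has a monotone second derivative of constant sign. So $|\phi''|\ge|\phi''(0)|$ on one side of $0$. A second difference with step $\delta(b)/3$ on that side gives $|\phi''(0)|\le36\sup|J|/\delta(b)^2$. By polarization, $\|\nabla^2J(b)\|\le C/\delta(b)^2$.

Taylor's theorem now gives the first inequality for $|a-b|\le\delta(b)/2$. Taking $|a-b|=\delta(b)/2$ gives the gradient bound. For larger $|a-b|$, the first inequality follows from the gradient bound and the boundedness of $J$. ∎

For $K\ge1$, define

$$E_K=\{a\in U:|\partial^\alpha P(a)|>K^{|\alpha|}|P(a)|\text{ for some }\alpha\}.$$

Some derivative of $P$ is a nonzero constant, so $|P|\ge K^{-\deg P}/C$ on $U\setminus E_K$.

**Lemma 4.** *For $K\ge1$ and $r>0$,*

$$\mu(E_K)\le C/K,\qquad\mu\{a\in U:\delta(a)\le r\}\le Cr,\qquad\int_U\min(1,r^2/\delta^2)\le Cr.$$

*Proof.* If $a\in E_K$, then $|\partial_jH(a)|>K|H(a)|$ for some $j$ and some $H=\partial^\alpha P$. Restrict $H$ to the line through $a$ in direction $e_j$. Its logarithmic derivative shows that $a$ is within $(\deg P)/K$ of a complex root. Fubini's theorem gives the first bound.

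For $a\in U\setminus E_K$, Taylor's formula gives $|P(a+y)-P(a)|\le(e^{K\|y\|_1}-1)|P(a)|$. Thus $\delta(a)>1/(2\sqrt m\,K)$, and the second bound follows. The integral is at most $\int_0^1\mu\{a\in U:\delta\le r/\sqrt s\}\,ds$, which gives the third. ∎

### 5.2 A Feasible Polynomial with Localized Error

The following standard device absorbs small residuals (compare [16]).

**Lemma 5.** *If $\deg F\le N$ with $N\ge1$, and $|F|\le\varepsilon$ on $[-1,1]^{m+n}$, then $F+(4N)^{m+n}\varepsilon\in Q'_{N+C}$.*

*Proof.* Expand $F$ in products $T_\alpha=\prod_jT_{\alpha_j}(z_j)$ of Chebyshev polynomials. There are at most $(2N)^{m+n}$ coefficients, each at most $2^{m+n}\varepsilon$ in absolute value. Furthermore,

$$1\pm T_\alpha=\tfrac12(1\pm T_\alpha)^2+\tfrac12\sum_j\bigl(1-T_{\alpha_j}(z_j)^2\bigr)\prod_{i<j}T_{\alpha_i}(z_i)^2,$$

and $1-T_{\alpha_j}(z_j)^2$ is $1-z_j^2$ times a square. ∎

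We also use Jackson-type kernels. Put $A=m+n+\deg P+3$ and

$$\kappa_N(y)=b_N\prod_{j=1}^m\left(\frac{T_{2N+1}(y_j/3)}{(2N+1)y_j/3}\right)^{2A},$$

where $b_N$ is chosen so that $\int_U\kappa_N=1$. This is a square of degree $4AmN$. The identity $|T_{2N+1}(s)|=|\sin((2N+1)\arcsin s)|$ gives $b_N\asymp N^m$ and

$$\kappa_N(y)\le CN^m(1+N|y|)^{-2A}\ \text{ on }[-3,3]^m,\qquad\kappa_N(y)\ge N^m/C\ \text{ for }|y|\le1/N.$$

Write $e_N(a)=\int_\Omega\kappa_N(a-b)\,db-1$. For $a\in U$ we have $U\subseteq a-\Omega\subseteq[-3,3]^m$. Hence

$$\int_\Omega\kappa_N(a-b)(1+N|a-b|)^{2\deg P+4}\,db\le C,\qquad|e_N(a)|\le CN^{-m-n-3}. \tag{6}$$

Below we integrate certificates. This is legitimate because the mean of a bounded measurable function with values in a finite-dimensional convex set lies in that set.

**Lemma 6.** *For large $D$, there is a $\lfloor D/2\rfloor$-feasible $q$ with $q-J\le C\min(1,\rho^2/\delta^2)$ on $U$.*

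*Proof.* Let $\bar\delta=\max(\delta,\rho)$. For $b\in\Omega$, set

$$F_b(a)=\begin{cases}J(b)+\nabla J(b)\cdot(a-b)+C_1|a-b|^2/\delta(b)^2,&\delta(b)\ge\rho,\\ \sup J,&\delta(b)<\rho.\end{cases}$$

By Lemma 3, $F_b\ge J$, and the coefficients of $F_b-l$ and $F_b+M$ are $O(\bar\delta(b)^{-2})$. By (2), the polynomial $G_b=F_b+C\rho^2/\bar\delta(b)^2$ is $\lfloor D/4\rfloor$-feasible. Since $\bar\delta(a)\le\bar\delta(b)(1+|a-b|/\rho)$, Lemma 3 also gives

$$0\le G_b(a)-J(a)\le C\,\frac{\rho^2+|a-b|^2}{\bar\delta(b)^2}\le C\,\frac{\rho^2}{\bar\delta(a)^2}\Bigl(1+\frac{|a-b|}\rho\Bigr)^4. \tag{7}$$

Take $N=\lfloor D/(16Am)\rfloor$, so that $\deg\kappa_N\le D/4$ and $N\ge1/\rho$. Define

$$q(a)=\int_\Omega\kappa_N(a-b)G_b(a)\,db+D^{-2}.$$

Then $\deg q\le D/4+2$ and

$$q-l=\int_\Omega\kappa_N(a-b)(G_b-l)\,db+(e_Nl+D^{-2}).$$

Both terms lie in $Q_{\lfloor D/2\rfloor}$, the second by (6) and Lemma 5. The same identity with $-M$ in place of $l$ shows that $q+M\in Q'_{\lfloor D/2\rfloor}$. The error bound follows from (6) and (7). ∎

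Let $\gamma_d$ be the infimum of $\int_{C_a}(p-J)$ over $d$-feasible $p$. This sequence is nonnegative and nonincreasing. Lemmas 4 and 6 give

$$\gamma_D\le C\rho. \tag{8}$$

### 5.3 From Feasible Polynomials to Solutions

To compare $p_d$ with $q$, we need an SOS cutoff that vanishes on $Z$.

**Lemma 7.** *For every integer $K\ge1$, there is an SOS polynomial $u(a)$ of degree at most $CK$ such that*

$$u\le\min(1,CK^2\delta^2)\ \text{ on }U,\qquad u\ge1/C\ \text{ on }U\setminus E_K.$$

*Proof.* We use a scaled form of Hörmander's weight [15, §10.1],

$$\tilde P(b)=\sum_\alpha K^{-|\alpha|}|\partial^\alpha P(b)|>0.$$

Taylor's formula gives $\tilde P(a)\le C(1+K|a-b|)^{\deg P}\tilde P(b)$ for all $a,b$. Consider the SOS polynomial

$$u_0(a)=P(a)^2\int_\Omega\kappa_K(a-b)\tilde P(b)^{-2}\,db.$$

On $U$, it lies between two positive constant multiples of $(P/\tilde P)^2$. The upper estimate follows from (6). The lower estimate follows by restricting the integral to $|a-b|\le1/K$.

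We have $|P|/\tilde P\le1$ everywhere, and $|P|/\tilde P\ge1/C$ on $U\setminus E_K$. If $\delta(a)\le1/K$, expand $P$ at $a$ and evaluate it at the nearest point of $Z$. This gives $|P(a)|\le K\delta(a)\tilde P(a)$. A small constant multiple of $u_0$ therefore has all the stated properties. ∎

**Lemma 8 (Exchange).** *Let $D$ be large, let $D\le d<2D$, and let $K$ be an integer with $1\le K\le2/\rho$. With $u$ as in Lemma 7 and $s=\deg u$,*

$$\int_{C_a}u\,(p_d-J)\le\gamma_d-\gamma_{d+s}+CK\rho^2.$$

*Proof.* Let $\tau$ be the Taylor polynomial of $\sqrt{2-z}$ at $0$ of degree $\lceil(m+n+3)\log_2D\rceil$. Then $|\tau(z)^2-(2-z)|\le CD^{-m-n-3}$ on $[0,1]$. Define

$$\chi_1=(1-u)^2,\qquad\chi_2=u\,\tau(u)^2,\qquad e=\chi_1+\chi_2-1.$$

Both $\chi_1$ and $\chi_2$ are SOS. Their degrees are $2s$ and $O(K\log D)$, and both degrees are $o(D)$. On $U$,

$$\chi_1\le1-u,\qquad\chi_2\le3u,\qquad|e|\le CD^{-m-n-3}.$$

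Put $\hat p=\chi_1p_d+\chi_2q+D^{-2}$, which has degree at most $2(d+s)$. Then

$$\hat p-l=\chi_1(p_d-l)+\chi_2(q-l)+(el+D^{-2}).$$

The first term lies in $Q_{d+s}$. The second lies in $Q_D$, because $q$ uses only half of the available degree. The third lies in $Q_D$ by Lemma 5. The same argument applies to $\hat p+M$, so $\hat p$ is $(d+s)$-feasible. Consequently,

$$\gamma_{d+s}\le\int_{C_a}(1-u)(p_d-J)+3\int_{C_a}u\,(q-J)+CD^{-2}.$$

Since $p_d$ is a solution, $\int_{C_a}(p_d-J)\le\gamma_d+CD^{-2}$. By Lemmas 4, 6 and 7,

$$\int_{C_a}u\,(q-J)\le CK^2\rho^2\int_U\min\bigl(1,(K\delta)^{-2}\bigr)\le CK\rho^2.$$

Rearranging proves the lemma. ∎

*Proof of Theorem 3.* The claim is trivial for $t<\rho^2$. Otherwise, let $K=\lceil\sqrt t/\rho\rceil\le2\sqrt t/\rho$. Telescoping and (8) give

$$\sum_{d=D}^{2D-1}(\gamma_d-\gamma_{d+s})\le s\gamma_D\le CK\rho.$$

Since $1/D\le\rho$, Lemma 8 shows that the mean over $d$ of $\int_{C_a}u(p_d-J)$ is at most $CK\rho^2$. Now apply Markov's inequality on $C_a\setminus E_K$, where $u\ge1/C$. The mean in the theorem is at most

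$$\mu(E_K)+\frac{CK\rho^2}t\le\frac{C\rho}{\sqrt t}.\qquad∎$$

**Theorem 4 (Convergence Rate).** *For an instance of margin order $k$, any choice of solutions, and all large $D$,*

$$\frac1D\sum_{d=D}^{2D-1}\operatorname{loss}(d)\le C\Bigl(\frac{\log^2D}{D}\Bigr)^{2/(k+2)}.$$

*In particular, for small $\varepsilon>0$, some degree $d\le C\varepsilon^{-(k+2)/2}\log^2(1/\varepsilon)$ has loss at most $\varepsilon$.*

*Proof.* A missed parameter satisfies $J_i\le0<p_{d,i}$ for some $i$. Hence either $-t<J_i\le0$ or $p_{d,i}-J_i>t$. By Definition 1 and Theorem 3, the mean loss is at most $Ct^{1/k}+C\rho/\sqrt t$. Take $t=\rho^{2k/(k+2)}$. ∎

For each integer $k$, Theorem 2 shows that degree $\Omega(\varepsilon^{-(k+2)/2})$ can be necessary.

**Remark 2.** A margin order clearly forces $\{J=0\}$ to be null. Conversely, suppose this set is null. We may then enlarge $Z$ in Lemma 3 to contain it. Put

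$$r(t)=\sup\{\delta(a):a\in C_a,\ |J(a)|\le t\},$$

with $\sup\emptyset=0$. Since $C_a$ is compact and $J$ is continuous outside $Z$, we have $r(t)\to0$ as $t\to0$. Since $r$ is semialgebraic, $r(t)\le Ct^{1/k}$ for some integer $k$. Lemma 4 then gives margin order $k$. So Theorem 4 covers every instance to which the convergence theorem of [1] applies.

**Remark 3.** This section uses no property of programs. It applies to relaxation (1) for any set $\{a:l(a,x)\le0\text{ whenever }(a,x)\in S\}$ with an Archimedean description as in Section 3.

## 6 Limits of the Additional Techniques

To improve accuracy, [1] proposes partitioning the parameter set and changing the polynomial basis. The following notion covers both.

**Definition 2.** A *degree-$d$ cluster* is any union of sets $\{a\in X:p_{X,i}(a)\le0\text{ for all }i\}$. Here each $X\subseteq C_a$ is a basic closed semialgebraic set, and each $p_{X,i}$ is $d$-feasible with $X$ in place of $C_a$.

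This also allows any objective function, and unions with the results of lower degrees.

### 6.1 A Lower Bound for Every Partition

Consider Code 2 with the template $x-a$, $C_a=[0,1]$, $C_x=[-100,100]^2$ and $M=10$.

```
// Precondition: x == 0 && -1 <= y <= 1
while (*) {
    if (y*y*y >= 0) { (x, y) = (f(x) - y, -1); continue; }
    break;
}
// Postcondition: x <= 10
```
*Code 2. The map $f$ is as in Code 1.*

Here $J_0=-a$, $J_1=-\varphi(a)$ and $J_2=a-10$. Every parameter is valid, and the instance has margin order $k$. The cubic guard and the next proof adapt Stengle's example [8].

**Theorem 5.** *Every degree-$d$ cluster for Code 2 misses the whole interval $[0,(128(d+1)^2)^{-1/k}]$.*

*Proof.* Put $N=2d+2$ and $\varepsilon=1/(32N^2)$. A parameter $a$ in the interval has $\varphi(a)\le\varepsilon$. Suppose it belongs to the cluster. Substitute this value of $a$, and $x=a$, into the branch certificate. All constraints other than the guard are nonnegative for $|y|\le1$. So some SOS polynomial $\sigma$ of degree at most $2d$ satisfies

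$$y^3\sigma(y)\le y+\varepsilon\qquad(|y|\le1).$$

The polynomial $h=y^2\sigma$ has degree at most $N$. It satisfies $h(0)=0$, $h(-2\varepsilon)\ge1/2$, and $0\le h\le2$ on $[\varepsilon,1]$.

Let $H$ be the maximum of $h$ on $[-2\varepsilon,1]$. The Markov brothers' inequality gives $|h'|\le2N^2H$ there. Thus $H\le2+6\varepsilon N^2H$, so $H<3$. But then $h(-2\varepsilon)\le4\varepsilon N^2H<3/8$, a contradiction. ∎

**Remark 4 (Cost of Weak Completeness).** In Code 2, rename $x$ as $x_0$, add variables $x_1,\dots,x_s$ that are initially zero, and take $C_a=[0,1/2]$. Replace the update of $x_0$ by

$$x_0-y-\sum_{j<s}(x_{j+1}-x_j^2)^2-x_s^2.$$

Every parameter is valid, and $J_1$ vanishes only at $0$. Substituting $x_j=a^{2^j}$ in the proof above replaces $\varphi(a)$ by $a^{2^{s+1}}$. So every degree-$d$ cluster of this non-degenerate quartic program is empty as long as $12(d+1)\le2^{2^s}$.

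### 6.2 Fine Partitions Attain the Exponent

**Theorem 6.** *Suppose that $C_a$ is a box and the instance has margin order $k\ge1$. Divide $C_a$ into a uniform grid of $j^m$ boxes, each described by its linear inequalities, and take solutions on each box. For every $\varepsilon>0$, there is a constant $C$ such that, for all large $d$ and all $j\ge j_0(d)$, the resulting cluster misses measure at most $Cd^{-2/k+\varepsilon}$.*

*Proof.* It suffices to treat one condition. Rescale as in Section 5, take $P$ from Lemma 3, and fix an integer $N\ge1$.

*Certificates for a single parameter.* Let $\Gamma$ be the closure of

$$\{(b,J(b),|P(b)|^{1/N}):b\in C_a\}.$$

It is compact and semialgebraic, so it is a finite union of basic closed sets [14, Theorem 2.7.2]. Add a ball constraint to each of them.

If $(a,v,w)\in\Gamma$ and $w\ne0$, then $J$ is continuous at $a$, so $v=J(a)$. Hence $w(v-l(a,x))\ge0$ whenever $(a,v,w)\in\Gamma$ and $(a,x)\in S$. Apply (2) to this polynomial on each piece, at level $\lfloor d/4\rfloor$. For $b\in C_a\setminus Z$, substitute $(a,v,w)=(b,J(b),|P(b)|^{1/N})$ and divide by $w$. This gives

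$$J(b)+\eta(b)-l(b,x)=\sigma_0(x)+\sum_r\sigma_r(x)g_r(b,x),\qquad\eta(b)=\frac{C\log^4d}{d^2|P(b)|^{1/N}}.$$

The multipliers are SOS of degree at most $d/2$, and $C$ does not depend on $b$.

*Passing to a small cell.* Fix $b$ and $d$, and let $X_j$ be a cell containing $b$. The residual

$$J(b)+\eta(b)-l(a,x)-\sigma_0(x)-\sum_r\sigma_r(x)g_r(a,x)$$

has degree at most $d/2+C$. It tends uniformly to zero on $X_j\times[-1,1]^n$ as $j\to\infty$. By (3), Lemma 5 applies to the rescaled cell with a constant independent of $j$. So a constant $J(b)+\eta(b)+o(1)$ is $d$-feasible on $X_j$. Since $J$ is continuous at $b$, any solution $p$ on $X_j$ has mean error $p-J$ at most $\eta(b)+d^{-2}+o(1)$.

*Summing over cells.* Let $\lambda_j(b)$ be the fraction of $X_j$ on which $J\le0<p$. The missed measure is $\int_{C_a}\lambda_j$. If $J(b)>0$, then $\lambda_j(b)=0$ for large $j$. If $J(b)<0$, Markov's inequality gives

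$$\limsup_j\lambda_j(b)\le\min\Bigl(1,\frac{\eta(b)+d^{-2}}{|J(b)|}\Bigr).$$

The set $E_{d^2}$ has measure $O(d^{-2})$. Outside it,

$$\eta(b)+d^{-2}\le\zeta:=Cd^{-2+2\deg P/N}\log^4d.$$

The reverse Fatou lemma and Definition 1 now give, for $\zeta\le1$,

$$\limsup_j\int_{C_a}\lambda_j\le Cd^{-2}+C\int_0^1\min\bigl(1,(\zeta/s)^{1/k}\bigr)\,ds\le Cd^{-2}+C\zeta^{1/k}\log(2/\zeta).$$

Choosing $N$ large in terms of $\varepsilon$ finishes the proof. ∎

## 7 Conclusions and Future Work

At integer margin order $k$, the hierarchy of [1] recovers the valid set with worst-case exponent $2/(k+2)$, on average over the degree. On a box of parameters, unrestricted partitioning raises the exponent to $2/k$. The first limit comes from the oscillation that the integral objective produces near a jump. The second comes from the SOS certificates themselves.

Three questions remain open. First, we do not know whether Theorem 4 holds at every individual degree. For individual degrees, (8) gives only $O((\log^2d/d)^{1/(k+1)})$. Second, we do not know whether the logarithmic factor is necessary. Third, Theorem 6 does not bound the number of cells, and it would be useful to know how few an adaptive scheme needs.
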